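# Two-Grid Convergence Does Not Imply W-Cycle Convergence in Nonsymmetric Algebraic Multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manteuffel and Southworth proved W-cycle convergence of nonsymmetric algebraic multigrid in the $\sqrt{A^*A}$-norm, assuming a fractional approximation property of power $\beta\ge1$ for interpolation and further conditions on restriction. We determine how far this result extends for hierarchies with well-conditioned transfer operators and stable coarse-grid corrections. Every power $\beta>1/2$ suffices, and no approximation property need be assumed for restriction.

At $\beta=1/2$, the weak approximation property, the result is false. We construct sparse three-level hierarchies with approximation and stability constants arbitrarily close to one and two-grid factors arbitrarily close to zero. Given any cycle index and any number of Richardson steps on the normal equations, the cycle diverges on all large members of the family. We also find the rate of this failure. For bounded relaxation, two-grid factors at most $\rho\in(0,1)$, and condition numbers at most $\kappa$, the cycle index needed in the worst case is asymptotically
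$$\frac{2\arcsin\rho}{\pi\log(1/\rho)}\,\log\log\kappa .$$

## 1. Introduction

Algebraic multigrid (AMG) methods are usually designed two levels at a time. For symmetric positive definite (SPD) matrices, this practice has a firm basis. The weak approximation property (WAP) governs two-grid convergence, and two-grid factors uniformly below $1/2$ give a uniformly convergent symmetric W-cycle [12]. The passage from two levels to many uses the fact that interpolation preserves the energy norm. Hackbusch's more general argument [7] assumes that it does so up to constants.

For nonsymmetric AMG (NS-AMG), Brezina et al. [3] replaced the energy norm by the $\sqrt{A^*A}$-norm and proved two-grid convergence. Manteuffel and Southworth [10] introduced a fractional approximation property (FAP) of power $\beta$ and obtained two-grid convergence from stability and any $\beta>1/2$. They also identified the obstacle to a multilevel theory. A coarse vector has one norm defined by the coarse matrix and another inherited from the fine level, and these differ. Their proof that the two are equivalent, and hence their W-cycle theorem, requires $\beta\ge1$, a FAP for restriction, and an angle condition linking restriction to interpolation.

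Other work on the nonsymmetric case uses different norms [9, 15], or chooses transfer operators that make coarse-grid correction exactly orthogonal [13]. Under that orthogonality, Nabben and Rooch [14] have extended McCormick's V-cycle bound. On the negative side, Wong [16] gives divergent V-cycles for SPD hierarchies with rescaled coarse matrices, but the W-cycle converges in those examples. These results do not decide whether the gap between the two-grid and multilevel hypotheses of [10] is real.

This paper shows that the gap can be closed for $\beta>1/2$ and that the multilevel theorem fails at $\beta=1/2$. All results concern stable hierarchies with well-conditioned transfer operators. Section 2 compares the two coarse norms, and Section 3 derives convergence from the comparison. Section 4 contains the main result: a hierarchy whose two-grid methods are as good as we please, but whose W-cycle has spectral radius greater than one. The example uses the relaxation of [10], and it matches the upper bound on the cycle index from Section 3, including the leading constant.

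Several ideas come from elsewhere. Pairing geometrically spaced scales with a Toeplitz matrix whose symbol has a jump is the mechanism of McIntosh's counterexample to Kato's square root problem [11]. That extra regularity removes such failures goes back to Lions [8]. The upper bound uses a quasi-orthogonality estimate of the type introduced by Feischl [4], for which Gantumur [5] gives explicit exponents and examples. The contribution here is the threshold, the counterexample, and the matching rates for multigrid.

## 2. Comparing the coarse-grid norms

### 2.1. Setting and definitions

For nonsingular $A\in\mathbb C^{n\times n}$, write $|A|=(A^*A)^{1/2}=QA$, with $Q$ unitary, and $\|v\|_{|A|}^2=\langle |A|v,v\rangle$. Unmarked norms are Euclidean, $\kappa(A)$ is the condition number, and $\operatorname{spr}$ is the spectral radius. A hierarchy consists of nonsingular matrices $A_1,\dots,A_L$ of decreasing size, with $A_{\ell+1}=R_\ell^*A_\ell P_\ell$. Its coarse-grid projections are
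$$\Pi_\ell=P_\ell A_{\ell+1}^{-1}R_\ell^*A_\ell .$$
On a single level we drop $\ell$ and write $A_c=R^*AP$. We use the standard identity $\|I-\Pi\|_{|A|}=\|\Pi\|_{|A|}$.

**Definition 2.1 (Stability).** A hierarchy is *$C_0$-stable* if, on every level, $\|A_\ell\|=1$, the singular values of $P_\ell$ and $R_\ell$ lie in $[1/C_0,C_0]$, and $\|\Pi_\ell\|_{|A_\ell|}\le C_0$.

**Definition 2.2 (FAP [10]).** Let $\|A\|=1$. Then $P$ has a FAP$(\beta,\eta)$ with constant $K$ if
$$\min_{v_c}\|v-Pv_c\|^2_{|A|^\eta}\le K\langle |A|^{2\beta}v,v\rangle\quad\text{for all }v.$$
For $R$, replace $|A|$ by $|A^*|$. The WAP is the FAP$(1/2,0)$.

A FAP persists, with the same constant, when $\beta$ decreases or $\eta$ increases.

Let $G_\ell=I-M_\ell A_\ell$ and $G'_\ell=I-M'_\ell A_\ell$ denote pre- and post-relaxation. The cycle of index $\mu\ge1$ propagates error by $E_L=0$ and
$$E_\ell=G'_\ell(I-\Pi_\ell)G_\ell+G'_\ell P_\ell E_{\ell+1}^{\mu}A_{\ell+1}^{-1}R_\ell^*A_\ell G_\ell. \tag{2.1}$$
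The W-cycle has $\mu=2$. The $|A_\ell|$-norm of the first term is the *two-grid factor* on level $\ell$. *Richardson relaxation* means
$$G=(I-A^*A)^\nu,\qquad G'=(I-A^*A)^{\nu'},\qquad \nu\ge1,\quad\nu'\ge0.$$
These are contractions in the $|A|$-norm, with $\|M\|\le\nu$ and $\|M'\|\le\nu'$. The cycle in [10] has $\nu'=0$.

Let $c_0,c_1$ be the best constants in
$$c_0\|Px\|_{|A|}^2\le\|x\|^2_{|A_c|}\le c_1\|Px\|_{|A|}^2,$$
and call $\chi=(c_1/c_0)^{1/2}$ the *distortion*. Every coarse-grid matrix $W$ satisfies
$$\|PWA_c^{-1}R^*A\|_{|A|}\le\chi\,\|W\|_{|A_c|}\|\Pi\|_{|A|}. \tag{2.2}$$
If the hierarchy is $C_0$-stable and its two-grid factors are at most $\rho$, it follows that
$$\|E_\ell\|_{|A_\ell|}\le\rho+C_0\chi_\ell\|G_\ell\|_{|A_\ell|}\|G'_\ell\|_{|A_\ell|}\|E_{\ell+1}\|_{|A_{\ell+1}|}^{\mu}. \tag{2.3}$$

Two auxiliary results are needed. The first is a case of the Heinz inequality.

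**Lemma 2.3.** If $A=XDY$ with all factors nonsingular, then
$$\|Yv\|_{|D|}^2\le\|X^{-1}\|\|Y\|\,\|v\|_{|A|}^2,\qquad \|v\|_{|A|}^2\le\|X\|\|Y^{-1}\|\,\|Yv\|_{|D|}^2 .$$

*Proof.* The best constant in the first inequality is $\operatorname{spr}(Y^*|D|Y|A|^{-1})$, and
$$\||D|Y|A|^{-1}\|=\|X^{-1}A|A|^{-1}\|=\|X^{-1}\|.$$
The second inequality follows by exchanging $A$ and $D$. ∎

Throughout the paper,
$$\theta(r)=\frac2\pi\arcsin r .$$

**Lemma 2.4.** Let $T$ act on a finite-dimensional Hilbert space, with $\|I-T\|\le r\le r_0<1$. If $\langle Td_j,d_i\rangle=0$ for $1\le j<i\le N$, then
$$\sum_{j=1}^N\|d_j\|^2\le C N^{\theta(r)}\Big\|\sum_{j=1}^N d_j\Big\|^2,$$
where $C$ depends only on $r_0$.

The proof is given in the Appendix.

### 2.2. Bounding the distortion

Write $H=|A|$. Let $\Theta_t$ be the spectral projection of $H$ for $(0,t]$, which is orthogonal in both the Euclidean and the $H$-inner product. Then
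$$\|Av\|\le t^{1/2}\|v\|_H\ \text{ if }\Theta_tv=v,\qquad \|v\|\le t^{-1/2}\|v\|_H\ \text{ if }\Theta_tv=0. \tag{2.4}$$
The nondecreasing function
$$\tau(t)=\|\Theta_t(I-\Pi)\Theta_t\|_H$$
measures how much smooth error remains after coarse-grid correction of smooth error. It controls the distortion.

**Lemma 2.5 (Distortion).** Consider one level of a $C_0$-stable hierarchy. Suppose $\tau(t_0)\le r_0<1$ for some $t_0\in(0,1]$, and put $t_j=4^{-j}t_0$ and $\tau_j=\tau(t_j)$. For all integers $0\le i\le k$,
$$\chi\le C\,\Gamma,\qquad \Gamma:=i+(k+1)^{\theta(\tau_i)}+\sum_{j\ge k}\tau_j^2,$$
where $C$ depends only on $C_0,t_0,r_0$.

*Proof.* We first bound $c_1$. Fix $x$ such that $v=Px$ has $\|v\|_H=1$. Abbreviate $\Theta_{t_j}$ to $\Theta_j$, let $\mathcal V_j$ be its range, and set $T_j=\Theta_j\Pi|_{\mathcal V_j}$. Since $\|I-T_j\|_H=\tau_j\le r_0$, the vectors $e_j=T_j^{-1}\Theta_jv$ exist and satisfy
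$$\|e_j\|_H\le\frac1{1-r_0},\qquad \|e_j-\Theta_jv\|_H\le\frac{\tau_j}{1-r_0}. \tag{2.5}$$
They vanish for large $j$. Their differences $d_j=e_j-e_{j+1}$ satisfy
$$d_j\in\mathcal V_j,\qquad \Theta_{j+1}\Pi d_j=\Theta_{j+1}v-\Theta_{j+1}v=0. \tag{2.6}$$

We claim that $\sum_j\|d_j\|_H^2\le C\Gamma$.

- The terms $j<i$ contribute at most $Ci$, by (2.5).
- By (2.6), Lemma 2.4 applies in the $H$-inner product to $T_i$ and the vectors $d_i,\dots,d_{k-1},e_k$. Their sum is $e_i$, so the terms $i\le j<k$ contribute at most $C(k+1)^{\theta(\tau_i)}$.
- By (2.5), $d_j$ is within $C\tau_j$ of $(\Theta_j-\Theta_{j+1})v$. These components of $v$ are orthogonal, so the terms $j\ge k$ contribute at most $C(1+\sum_{j\ge k}\tau_j^2)$.

Next we pass to the coarse grid, as in the $J$-method of interpolation theory [1]. Let $y_j=A_c^{-1}R^*Ad_j$, so that $Py_j=\Pi d_j$. By (2.4) and (2.6),
$$\|y_j\|\le Ct_j^{-1/2}\|d_j\|_H,\qquad \|A_cy_j\|\le Ct_j^{1/2}\|d_j\|_H .$$
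For $j\ge j'$, therefore,
$$|\langle|A_c|y_j,y_{j'}\rangle|\le C2^{-(j-j')}\|d_j\|_H\|d_{j'}\|_H.$$
Summation gives $\|\sum_jy_j\|_{|A_c|}^2\le C\Gamma$. The remainder $y=x-\sum_jy_j$ satisfies $Py=v-\Pi e_0\in\ker\Theta_0$. Hence $\|y\|_{|A_c|}\le\|y\|\le C$ by (2.4), and $c_1\le C\Gamma$.

To bound $c_0$, consider $A^*$ with interpolation $R$ and restriction $P$. Its coarse matrix is $A_c^*$, and its projection $\Pi'$ satisfies
$$Q\Pi'Q^*=H^{-1}\Pi^*H=:\Pi^\dagger ,$$
the $H$-adjoint of $\Pi$. Because $|A^*|=Q^*HQ$, this problem has the same stability constant and the same function $\tau$. The first part gives
$$\|y\|_{|A_c^*|}^2\le C\Gamma\|QRy\|_H^2\quad\text{for all }y.$$
Given $x$, write $\Pi^\dagger Px=QRy$. Then $\|QRy\|_H\le C_0\|Px\|_H$, and
$$\|Px\|_H^2=\langle HPx,\Pi^\dagger Px\rangle=\langle A_cx,y\rangle\le\|x\|_{|A_c|}\|y\|_{|A_c^*|}\le C\Gamma^{1/2}\|x\|_{|A_c|}\|Px\|_H .$$
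Thus $1/c_0\le C\Gamma$. ∎

## 3. Multilevel convergence

### 3.1. Powers above one half

The first consequence of Lemma 2.5 is that, for well-conditioned transfer operators, the two-grid hypotheses of [10] already give W-cycle convergence.

**Theorem 3.1 (W-cycle convergence).** Let a hierarchy be $C_0$-stable, and let every $P_\ell$ have a FAP$(\beta,1)$ with $\beta>1/2$ and constant $K$. There are $C$ and $\nu_0$, depending only on $C_0,K,\beta$, such that $\chi_\ell\le C$ on all levels, and the W-cycle with Richardson relaxation and $\nu\ge\nu_0$ satisfies
$$\|E_1\|_{|A_1|}\le C\nu^{-(2\beta-1)/4}<1 .$$

*Proof.* Since $(I-\Pi)P=0$, stability and the FAP give
$$\|(I-\Pi)v\|_H^2\le C_0^2K\langle H^{2\beta}v,v\rangle .$$
Hence $\tau(t)\le C_0K^{1/2}t^{\beta-1/2}$. Choose $t_0$ to make this bound at most $1/2$. The bounds on $\tau_j$ then decay geometrically, and Lemma 2.5 with $i=k=0$ gives $\chi_\ell\le C$.

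As in [3, 10], the same inequality bounds the two-grid factors by $\rho$, where
$$\rho^2=C_0^2K\max_{\sigma\ge0}\sigma^{2\beta-1}e^{-2\nu\sigma^2}\le C\nu^{-(2\beta-1)/2}.$$
For large $\nu$ we have $4C_0\chi_\ell\rho\le1$ on all levels. Induction in (2.3) gives $\|E_\ell\|_{|A_\ell|}\le2\rho$. ∎

Since $\tau$ is unchanged on passing to the adjoint problem, the bound on $\chi_\ell$ also holds if $R_\ell$ has the FAP instead of $P_\ell$.

### 3.2. Convergence from two-grid factors

We now drop all approximation properties and allow any bounded relaxation. For $\Lambda\ge16$, let $\mathcal C(C_0,\rho,\Lambda)$ be the class of $C_0$-stable hierarchies, of any depth, together with relaxations, such that on every level

- $\|M_\ell\|,\|M'_\ell\|\le C_0$;
- the two-grid factor is at most $\rho$;
- $\log\kappa(A_\ell)\le\Lambda$.

Define
$$m(\rho)=\frac{\theta(\rho)}{\log(1/\rho)}=\frac{2\arcsin\rho}{\pi\log(1/\rho)} .$$

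**Theorem 3.2 (Upper bounds).** Fix $C_0$. The following hold throughout $\mathcal C(C_0,\rho,\Lambda)$.

1. If $\rho\le\rho_0<1$, then $\chi_\ell\le C(\Lambda^{\theta(\rho)}+\log\log\Lambda)$, where $C$ depends only on $C_0,\rho_0$.
2. Fix $\rho\in(0,1)$ and $\delta>0$. There is $\rho'<1$ such that, for all large $\Lambda$, every cycle of index $\mu\ge(m(\rho)+\delta)\log\Lambda$ satisfies $\|E_1\|_{|A_1|}\le\rho'$.
3. If $\Lambda$ is large and $\rho\le\log\log\Lambda/\log\Lambda$, the W-cycle satisfies $\|E_1\|_{|A_1|}\le2\rho$.

*Proof.* We have $H^{1/2}(I-G)H^{-1/2}=H^{1/2}MQ^*H^{1/2}$, and likewise for $G'$. Therefore
$$\|G\|_H,\ \|G'\|_H\le1+C_0,\qquad \|(I-G)\Theta_t\|_H,\ \|\Theta_t(I-G')\|_H\le C_0t^{1/2}.$$
Multiplying the identity
$$I-\Pi=G'(I-\Pi)G+(I-G')(I-\Pi)+G'(I-\Pi)(I-G)$$
by $\Theta_t$ on both sides gives $\tau(t)\le\rho+3C_0^3t^{1/2}$. Choose $t_0$ with $3C_0^3t_0^{1/2}=(1-\rho_0)/2$, and set $r_0=(1+\rho_0)/2$. Then $\tau_j\le\min\{r_0,\rho+2^{-j}\}$.

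Apply Lemma 2.5 with $i=\lceil\log_2\log\Lambda\rceil$ and $k=\lceil\Lambda\rceil$. Since $t_k<e^{-\Lambda}$, we have $\tau_j=0$ for $j\ge k$. Since $\theta$ is Lipschitz on $[0,r_0]$, we have $\theta(\tau_i)\le\theta(\rho)+C/\log\Lambda$. This proves part 1.

For part 2, choose $\rho'\in(\rho,1)$ with $\theta(\rho)<(m(\rho)+\delta)\log(1/\rho')$. By part 1, $\chi_\ell(\rho')^\mu\to0$ uniformly as $\Lambda\to\infty$. For large $\Lambda$, (2.3) thus passes the bound $\rho'$ from each level to the next finer one.

For part 3, note that $\theta(\rho)\le0.7\rho$ for small $\rho$. Part 1 gives $\chi_\ell\le C(\log\Lambda)^{0.7}$, so $\chi_\ell\rho\to0$ uniformly. Then (2.3) preserves the bound $2\rho$. ∎

## 4. Multilevel divergence

We now show that Theorem 3.1 fails at $\beta=1/2$ and that the dependence on $\Lambda$ in Theorem 3.2 is necessary. The transfer operators will be *injections*, whose columns are distinct coordinate vectors, with $R_\ell=P_\ell$. Each coarse matrix is then a principal submatrix of $A_1$.

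**Theorem 4.1 (Divergent hierarchies).** Fix $s>0$ and $\rho_0\in(0,1)$. There are positive constants $c,C,N_0$, depending only on $s,\rho_0$, with the following property. Let $N\ge N_0$ be an integer, let $0<\varepsilon<r\le\rho_0/(1+2s)$, and put
$$\vartheta=\theta(r-\varepsilon),\qquad g=(1+sr)\Big(1+r+\frac1{s(1-r)}\Big).$$
There is a three-level hierarchy such that:

1. $R_\ell=P_\ell$ is an injection, $\|A_\ell\|=1$, $\log\kappa(A_\ell)\le3N$, and $A_\ell$ has at most three nonzeros in each row and column.
2. $\|\Pi_\ell\|_{|A_\ell|}\le g+1/N$, and $P_\ell$ and $R_\ell$ have the WAP with constant $(g+1/N)^2$.
3. $\chi_1\ge cN^{\vartheta}$.

Moreover, for Richardson relaxation with any $1\le\nu\le N$ and $0\le\nu'\le N$:

4. Both two-grid factors are at most $r(1+2s)+1/N$.
5. Whenever $\varepsilon^2r^\mu N^{\vartheta}\ge C$, the cycle of index $\mu$ satisfies
$$\operatorname{spr}(E_1)\ge c\,\varepsilon r^\mu N^{\vartheta}\ge2 .$$

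The proof occupies Sections 4.1–4.3. There all constants, including those in $O(\cdot)$ and $\asymp$, depend only on $s$ and $\rho_0$. The first coarsening will create a large distortion. The second will leave error in one direction only, chosen so that the distortion turns it into a large eigenvalue.

### 4.1. Building a model hierarchy

Let $S$ be the $N\times N$ shift with ones on its subdiagonal. Powers of $I-S$ are defined by the binomial series. The next lemma rests on the classical factorization of a pure jump symbol [2] and is proved in the Appendix.

**Lemma 4.2.** Let $0<\omega<\pi/2$, $\alpha=\omega/\pi$, and
$$U=\operatorname{diag}\big((I-S^*)^{\alpha},\,(I-S^*)^{-\alpha}\big),\qquad T=\cos\omega\;U^{-1}U^*.$$
Then
$$\|I-T\|\le\sin\omega,\qquad N^\alpha/\sqrt2\le\|(I-S)^{-\alpha}\|\le\|U^{\pm1}\|\le2N^\alpha .$$

Take $\sin\omega=r-\varepsilon$, so that $2\alpha=\vartheta$. On $\mathbb C^{2N}$ define
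$$\Sigma=\operatorname{diag}(\Sigma_0,\Sigma_0),\quad \Sigma_0=\operatorname{diag}(4^{-N-j})_{j=1}^N,\qquad J=\begin{bmatrix}\cos\varepsilon\,I&-\sin\varepsilon\,I\\ \sin\varepsilon\,I&\cos\varepsilon\,I\end{bmatrix}.$$
The rotation $J$ commutes with $\Sigma$. Set
$$B_1=\Sigma,\qquad F_1=I-\Sigma^{-1/2}TJ\Sigma^{1/2},\qquad B_2=B_1(I-F_1)^{-1}.$$
Then $\|F_1\|_{|B_1|}=\|J^*-T\|\le\varepsilon+\sin\omega=r$.

The geometric spacing lets us identify the $|B_2|$-norm. Since $\Sigma_0^{-1/2}S^*\Sigma_0^{1/2}=S^*/2$, the matrix
$$V:=\Sigma^{-1/2}U\Sigma^{1/2}=\operatorname{diag}\big((I-S^*/2)^{\alpha},(I-S^*/2)^{-\alpha}\big)$$
satisfies $\|V^{\pm1}\|\le2$. Furthermore,
$$B_2=\sec\omega\;J^*\Sigma^{1/2}U^{-*}U\Sigma^{1/2}=\sec\omega\;J^*V^{-*}\Sigma V. \tag{4.1}$$
Lemma 2.3 gives
$$\|u\|_{|B_2|}\asymp\|\Sigma^{1/2}Vu\|=\|U\Sigma^{1/2}u\|,\qquad\text{whereas}\qquad \|u\|_{|B_1|}=\|\Sigma^{1/2}u\|. \tag{4.2}$$
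Consequently,
$$\|I-F_1\|_{|B_2|}\asymp\|UTJU^{-1}\|=\cos\omega\,\|U^*JU^{-1}\| .$$
The lower left block of $U^*JU^{-1}$ is $\sin\varepsilon\,(I-S)^{-\alpha}(I-S^*)^{-\alpha}$, whose norm is at least $\frac12N^\vartheta\sin\varepsilon$. On a complex Hilbert space the numerical radius is at least half the norm. There is therefore a vector $z$ with
$$\|z\|_{|B_2|}=1,\qquad \big|\langle(I-F_1)z,z\rangle_{|B_2|}\big|\ge c\,\varepsilon N^{\vartheta}. \tag{4.3}$$
Define
$$F_2u=r\langle u,z\rangle_{|B_2|}\,z,\qquad B_3=B_2(I-F_2)^{-1}.$$

For $\ell=1,2$ we now have $\|F_\ell\|_{|B_\ell|}\le r$. Put
$$X_\ell=s|B_\ell|^{1/2}F_\ell,\qquad Y_\ell=s^{-1}B_{\ell+1}|B_\ell|^{-1/2},\qquad\text{so that}\qquad B_{\ell+1}=B_\ell+Y_\ell X_\ell .$$
The matrix $W_\ell=|B_\ell|^{1/2}(I-F_\ell)^{-1}|B_\ell|^{-1/2}$ satisfies $\|W_\ell\|\le1/(1-r)$ and $\|W_\ell^{-1}\|\le2$. Also $Y_\ell=s^{-1}B_\ell|B_\ell|^{-1/2}W_\ell$ and $B_\ell|B_\ell|^{-1}B_\ell^*=|B_\ell^*|$. Hence
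$$\|X_\ell u\|\le sr\|u\|_{|B_\ell|},\qquad \|Y_\ell^*u\|\le\frac{\|u\|_{|B_\ell^*|}}{s(1-r)}. \tag{4.4}$$
From (4.1), (4.4), and $B_3=B_2|B_2|^{-1/2}W_2|B_2|^{1/2}$, we obtain on all levels
$$\|B_\ell\|\le C4^{-N},\qquad \|B_\ell^{-1}\|\le C16^N,\qquad \|X_\ell\|,\|Y_\ell\|\le C2^{-N}. \tag{4.5}$$

The model hierarchy has matrices $D_\ell=\operatorname{diag}(B_\ell,I)$. Its finest unknowns are $u,f_1,f_2\in\mathbb C^{2N}$, together with any number of further unknowns kept on all levels. Coarsening from level $\ell$ removes $f_\ell$. Writing $w$ for all unknowns on that level other than $u$ and $f_\ell$, define
$$\widehat P_\ell(u,w)=(u,X_\ell u,w),\qquad \widehat R_\ell^*(u,f_\ell,w)=(u+Y_\ell f_\ell,w).$$
Then $\widehat R_\ell^*D_\ell\widehat P_\ell=D_{\ell+1}$, and
$$\widehat\Pi_\ell(u,f_\ell,w)=\widehat P_\ell\big((I-F_\ell)u+s^{-1}|B_\ell|^{-1/2}f_\ell,\ w\big). \tag{4.6}$$
By (4.4), $\|\widehat\Pi_\ell\|_{|D_\ell|}\le g$. Approximating $(u,f_\ell,w)$ from the coarse vector $(u,w)$ leaves the error $f_\ell-X_\ell u$ for $\widehat P_\ell$, and $f_\ell-Y_\ell^*u$ for $\widehat R_\ell$. Both therefore have the WAP with constant $g^2$. By (4.2) and (4.4), the distortion on the first level is
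$$\widehat\chi_1\asymp\|U\|\|U^{-1}\|\asymp N^{\vartheta}. \tag{4.7}$$

Finally, let $G^\circ$ keep $u$ and set all other unknowns to zero. Then
$$(I-\widehat\Pi_\ell)G^\circ(u,f_\ell,w)=\big(F_\ell u,\ -s|B_\ell|^{1/2}(I-F_\ell)F_\ell u,\ 0\big). \tag{4.8}$$
This operator has $|D_\ell|$-norm at most $r(1+2s)$.

### 4.2. A sparse realization

Put $\xi=e^{-\sqrt N}$.

**Lemma 4.3.** For large $N$, there is a hierarchy satisfying part 1 of Theorem 4.1 and matrices $\mathcal X_\ell,\mathcal Y_\ell=I+O(\xi)$ such that
$$A_\ell=\mathcal X_\ell D_\ell\mathcal Y_\ell,\qquad \mathcal Y_\ell P_\ell=\widehat P_\ell\mathcal Y_{\ell+1},\qquad R_\ell^*\mathcal X_\ell=\mathcal X_{\ell+1}\widehat R_\ell^*. \tag{4.9}$$

*Proof.* We first obtain injections, ignoring sparsity and normalization. In the ordering $(u,f_2,f_1)$, let
$$\widetilde A_1=\begin{bmatrix}B_3&Y_2&Y_1\\X_2&I&0\\X_1&0&I\end{bmatrix}
=\begin{bmatrix}I&Y_2&Y_1\\0&I&0\\0&0&I\end{bmatrix}
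\begin{bmatrix}B_1&&\\&I&\\&&I\end{bmatrix}
\begin{bmatrix}I&0&0\\X_2&I&0\\X_1&0&I\end{bmatrix}.$$
Its leading principal submatrices are $\widetilde A_3=B_3$ and
$$\widetilde A_2=\begin{bmatrix}I&Y_2\\0&I\end{bmatrix}\begin{bmatrix}B_2&\\&I\end{bmatrix}\begin{bmatrix}I&0\\X_2&I\end{bmatrix}.$$
These factorizations satisfy (4.9), and their outer factors are $I+O(2^{-N})$.

To obtain sparsity, we use the familiar device of representing matrix entries by paths. Let $Z=\widetilde A_1-\operatorname{diag}(0,I,I)$ and $d=\lceil\log_2(6N)\rceil$. By (4.5), $|Z_{ij}|\le\xi^{2d+1}$ for large $N$.

Make each of the $6N$ original indices the root of two complete binary trees of depth $d$, all of whose other vertices are new. Direct one tree away from the root and the other toward it, and give every tree edge weight $\xi$. For each pair $(i,j)$, add an edge of weight $Z_{ij}\xi^{-2d}$ from the $i$th leaf of the outgoing tree of $j$ to the $j$th leaf of the incoming tree of $i$.

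Let $\Omega_{yx}$ be the weight of the edge $x\to y$. Each row and column of $\Omega$ has at most two nonzeros, each of modulus at most $\xi$. Thus $\|\Omega\|\le2\xi$. Set
$$A_1'=\operatorname{diag}(0,I,I,I)+\Omega,$$
where the last block corresponds to the new vertices. Obtain $A_2'$ by deleting the indices of $f_1$, and $A_3'$ by also deleting those of $f_2$.

Use subscripts $o$ and $a$ for original and added vertices. The block $\Omega_{aa}$ is nilpotent. Exactly one path leads from $j$ to $i$ through added vertices only. It has $2d+1$ edges, and the product of their weights is $Z_{ij}$. Expanding the inverse in a finite series therefore gives
$$-\Omega_{oa}(I+\Omega_{aa})^{-1}\Omega_{ao}=Z .$$
Restricting $o$ to the original indices present on level $\ell$, we find
$$A'_\ell=\begin{bmatrix}I&\Omega_{oa}(I+\Omega_{aa})^{-1}\\0&I\end{bmatrix}
\begin{bmatrix}\widetilde A_\ell&\\&I\end{bmatrix}
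\begin{bmatrix}I&0\\\Omega_{ao}&I+\Omega_{aa}\end{bmatrix}.$$
These outer factors are $I+O(\xi)$. They satisfy the last two relations of (4.9) with injections on both sides. Composing the two factorizations gives (4.9) for $A'_\ell$.

Finally, let $A_\ell=\operatorname{diag}(A'_\ell/\|A_1'\|,\,1)$, keeping the last unknown on all levels. Then $\|A_\ell\|=1$. The common scalar $1/\|A'_1\|=1+O(\xi)$ is absorbed into $\mathcal X_\ell$. By (4.5), $\kappa(A_\ell)\le C16^N\le e^{3N}$. ∎

### 4.3. A large eigenvalue

*Proof of Theorem 4.1.* Take the hierarchy of Lemma 4.3. By Lemma 2.3,
$$\|\mathcal Y_\ell v\|_{|D_\ell|}=(1+O(\xi))\|v\|_{|A_\ell|},\qquad \|\mathcal X_\ell^*v\|_{|D_\ell^*|}=(1+O(\xi))\|v\|_{|A_\ell^*|}.$$
By (4.9), $\mathcal Y_\ell\Pi_\ell\mathcal Y_\ell^{-1}=\widehat\Pi_\ell$. Moreover, $\mathcal Y_\ell$ maps the range of $P_\ell$ onto that of $\widehat P_\ell$, and $\mathcal X_\ell^*$ maps the range of $R_\ell$ onto that of $\widehat R_\ell$. The stability constants, WAP constants, and distortions thus agree with those of the model up to factors $1+O(\xi)$. This proves parts 2 and 3.

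Next consider relaxation, omitting $\ell$. With $D^\circ=\operatorname{diag}(0,I)$ we have $G^\circ=I-D^\circ D$, and hence
$$\mathcal Y(I-A^*A)\mathcal Y^{-1}-G^\circ=(D^\circ-\mathcal YA^*\mathcal X)D .$$
The factor in parentheses has Euclidean norm $O(\xi)$. Since $\|D\|\le1$, every $W$ satisfies $\|WD\|_{|D|}\le\|W\|$. Also, $G^\circ$ is a $|D|$-orthogonal projection. It follows that, in the $|D|$-norm,
$$\mathcal YG\mathcal Y^{-1}=G^\circ+O(N\xi),\qquad \mathcal YG'\mathcal Y^{-1}=G^\bullet+O(N\xi),$$
where $G^\bullet=I$ if $\nu'=0$ and $G^\bullet=G^\circ$ otherwise. Together with (4.8), this proves part 4.

For part 5, let $E^\circ=G^\bullet(I-\widehat\Pi_2)G^\circ$. By (4.8) and the definition of $F_2$, this operator has rank one and $(E^\circ)^\mu=r^{\mu-1}E^\circ$. In the $|D_2|$-norm, $E^\circ$ and $\mathcal Y_2E_2\mathcal Y_2^{-1}$ differ by $O(N\xi)$, and both have norm at most $(1+\rho_0)/2$. Their $\mu$th powers therefore differ by $O(N\xi)$, uniformly in $\mu$.

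Using (2.1), (2.2), and $\widehat\chi_1\le CN$, we obtain
$$\mathcal Y_1E_1\mathcal Y_1^{-1}=\mathcal K+\Delta,\qquad \mathcal K=G^\bullet\widehat P_1(E^\circ)^\mu D_2^{-1}\widehat R_1^*D_1G^\circ,$$
where
$$\|\Delta\|_{|D_1|}\le\rho_0+O(N^2\xi)\le1,\qquad \|\mathcal K\|_{|D_1|}\le Cr^\mu N^{\vartheta}.$$
The operator $\mathcal K$ has rank at most one. Only its $u$-columns are nonzero, and its $(u,u)$ block is $F_2^\mu(I-F_1)$. Its trace, and hence its only nonzero eigenvalue, is
$$\lambda=r^\mu\langle(I-F_1)z,z\rangle_{|B_2|},\qquad |\lambda|\ge c\,\varepsilon r^\mu N^{\vartheta},$$
by (4.3). On the circle $|\zeta-\lambda|=|\lambda|/2$,
$$\|(\zeta I-\mathcal K)^{-1}\|_{|D_1|}=\Big\|\frac I\zeta+\frac{\mathcal K}{\zeta(\zeta-\lambda)}\Big\|_{|D_1|}\le\frac{6\|\mathcal K\|_{|D_1|}}{|\lambda|^2}\le\frac{C'}{\varepsilon^2r^\mu N^{\vartheta}} .$$
If the constant $C$ in part 5 exceeds $C'$, this bound is less than one. No eigenvalue of $\mathcal K+t\Delta$ then meets the circle for $0\le t\le1$. By continuity, $\mathcal K+\Delta$ has an eigenvalue inside it, so $\operatorname{spr}(E_1)\ge|\lambda|/2$. Enlarging $C$ makes the resulting lower bound at least two. ∎

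### 4.4. Sharpness

Three choices of parameters in Theorem 4.1 give the counterparts of the results in Section 3.

**Corollary 4.4 (Lower bounds).** Use Richardson relaxation with any fixed $\nu\ge1$ and $\nu'\ge0$. Each statement below is realized by sparse three-level hierarchies as in Theorem 4.1.

1. For every $\delta>0$, there is a sequence of hierarchies with stability and WAP constants at most $1+\delta$ and two-grid factors at most $\delta$, along which $\chi_1\to\infty$ and $\operatorname{spr}(E_1)\to\infty$ for every fixed cycle index.
2. For every $\rho\in(0,1)$ and $\delta>0$, there is $C_0$ such that, for all large $\Lambda$, some member of $\mathcal C(C_0,\rho,\Lambda)$ has a divergent cycle for every index $\mu\le(m(\rho)-\delta)\log\Lambda$.
3. Let $C_0=\max\{3,\nu,\nu'\}$ and $\rho=40\log\log\Lambda/\log\Lambda$. For all large $\Lambda$, some member of $\mathcal C(C_0,\rho,\Lambda)$ has a divergent W-cycle.

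*Proof.* For part 1, take $s=r^{-1/2}$ and $\varepsilon=r/2$. As $r\to0$, we have $g\to1$ and $r(1+2s)\to0$. Fix a small $r$ and let $N\to\infty$.

For the other parts, take $N=\lfloor\Lambda/3\rfloor$. In part 2, set $\rho_0=\rho$. Fix $s$ and $\varepsilon$ small, and $r<\rho/(1+2s)$ close to $\rho$, so that
$$\frac{\theta(r-\varepsilon)}{\log(1/r)}>m(\rho)-\delta .$$
Then $r^\mu N^\vartheta\to\infty$ uniformly over the stated indices.

In part 3, take $s=1$, $\rho_0=1/2$, $r=13\log\log\Lambda/\log\Lambda$, and $\varepsilon=r/2$. Then $g\to2$, and the two-grid factors are at most $3r+1/N\le\rho$. Since $\vartheta\ge r/\pi$ and $13/\pi>4$,
$$\varepsilon^2r^2N^{\vartheta}\ge c\,r^4(\log\Lambda)^{13/\pi}\to\infty .\qquad∎$$

**Remark 4.5.** Since $\kappa(A_\ell)^{2/N}\le e^6$, the transfer operators of Theorem 4.1 also have a FAP$(\frac12+\frac1N,0)$ with constant bounded independently of $N$. For the corresponding $C_0$ and $K$, the distortion bound in Theorem 3.1 must therefore grow at least like $(\beta-\frac12)^{-\vartheta}$ as $\beta\downarrow\frac12$.

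**Remark 4.6.** Slow coarsening plays no role. Appending decoupled unknowns with unit diagonal, and discarding them during coarsening, makes both coarsening ratios as small as desired. Richardson relaxation solves for these unknowns exactly, so all conclusions persist.

## 5. Discussion

For stable hierarchies with well-conditioned transfer operators, the W-cycle theorem of [10] extends from $\beta\ge1$ to every $\beta>1/2$, and no further. Uniform equivalence of the two coarse norms follows if either transfer operator has a FAP of power above $1/2$. It can fail when both have only the WAP, and the failure can make the iteration diverge. No other choice of norm can then yield a convergence proof.

The loss is nevertheless very slow. In terms of the largest condition number $\kappa$, the two-grid factor that guarantees W-cycle convergence has exact order
$$\frac{\log\log\log\kappa}{\log\log\kappa}.$$
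For a fixed two-grid factor $\rho$, the leading constant $m(\rho)$ in the cycle index is the smallest one valid for all stability constants $C_0$. These are statements about convergence. The cost of a cycle with growing index depends separately on the rate of coarsening.

The counterexamples are algebraic, may have complex entries, and are extremely ill conditioned, as Theorem 3.2 shows they must be when $\rho$ is small. Their divergence is proved for Richardson relaxation on the normal equations, whereas Theorem 3.2 covers every bounded relaxation. Whether unbounded distortion occurs with uniformly convergent two-grid methods for a standard discretization of a differential equation remains open.

## Appendix

*Proof of Lemma 2.4.* We use a Phragmén–Lindelöf argument of the kind applied to triangular operators in [6]. If $r=0$, the vectors are orthogonal. Assume $r>0$, discard zero vectors, and let $W$ have columns $d_j/\|d_j\|$.

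The matrix $Z=W^*TW$ is upper triangular, with $|Z_{ij}|\le2$ and $\operatorname{Re}Z_{jj}\ge1-r_0$. In particular, $W$ is injective. The numerical range of $Z$ lies in the closed sector
$$\mathcal S=\{\zeta:|\arg\zeta|\le\omega\},\qquad \omega=\arcsin r .$$
Compress $T$ to the range of $W$. The bound $\|I-T\|\le1$ persists and implies $\operatorname{Re}T^{-1}\ge\frac12I$. Since $Z^{-1}=W^{-1}T^{-1}W^{-*}$, we have $\|W^{-1}\|^2\le2\|Z^{-1}\|$. It suffices to prove $\|Z^{-1}\|\le CN^{\theta(r)}$.

Put
$$r_1=\frac{1-r_0}2,\qquad b=\log\Big(1+\frac2{r_1}\Big),\qquad \delta=\frac{r_1}4N^{-\theta(r)}.$$
If $|\zeta|\le r_1$ and $\|(\zeta I-Z)x\|\le1$, back substitution gives $|x_j|\le r_1^{-1}(1+2\sum_{i>j}|x_i|)$. By induction, $1+2\sum_j|x_j|\le e^{bN}$. Thus
$$\varphi(\zeta)=\log\big(\delta\|(\zeta I-Z)^{-1}\|\big)$$
is continuous, subharmonic, and at most $bN$ on this disc.

Outside $\mathcal S$, the numerical range gives
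$$\|(\zeta I-Z)^{-1}\|\le1/\operatorname{dist}(\zeta,\mathcal S). \tag{A.1}$$
Every point outside the interior of $\mathcal S-\delta$ has distance at least $\delta\sin\omega=\delta r$ from $\mathcal S$. At such points, $\varphi\le\log(1/r)$.

Consider the truncated sector
$$\mathcal O=\{\zeta:\ |\arg(\zeta+\delta)|<\omega,\ 0<|\zeta+\delta|<r_1/2\},$$
which lies in the disc $|\zeta|<r_1$. The map $w=(2(\zeta+\delta)/r_1)^{1/\theta(r)}$ sends $\mathcal O$ onto the right half of the unit disc. There, the harmonic measure of the semicircle is
$$\frac2\pi\arg\frac{1+\mathrm iw}{1-\mathrm iw}\le\frac4\pi\arcsin|w|\le2|w| .$$
The maximum principle yields $\varphi\le\log(1/r)+2bN|w|$ on $\overline{\mathcal O}$.

A point with $|\zeta|=\delta$ either lies outside $\mathcal S-\delta$, or lies in $\overline{\mathcal O}$ and has $|w|\le1/N$. Hence $\varphi\le\log(1/r)+2b$ on this whole circle. Write $\zeta=\delta e^{\mathrm i\psi}$ with $|\psi|\le\pi$. If $|\psi|\le2\omega$, then $r\ge|\sin(\psi/2)|$. If $|\psi|>2\omega$, then $\operatorname{dist}(\zeta,\mathcal S)\ge\delta|\sin(\psi/2)|$ and (A.1) applies. In both cases,
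$$\varphi(\delta e^{\mathrm i\psi})\le2b-\log|\sin(\psi/2)| .$$
Averaging over $\psi$ gives $\varphi(0)\le2b+\log2$. Therefore $\|Z^{-1}\|\le8e^{2b}r_1^{-1}N^{\theta(r)}$. ∎

*Proof of Lemma 4.2.* Let $\mathsf S$ be the unilateral shift on $\ell^2$. For $0<q<1$ and $a=\pm\alpha$, the operator
$$\mathsf T=\cos\omega\,(I-q\mathsf S^*)^{-a}(I-q\mathsf S)^{a}$$
is Toeplitz. Its symbol at $|\zeta|=1$ is $\cos\omega\,e^{\mathrm i\psi}$, where $\psi=2a\arg(1-q\zeta)$ satisfies $|\psi|\le\omega$. Since $|1-\cos\omega\,e^{\mathrm i\psi}|\le\sin\omega$, we have $\|I-\mathsf T\|\le\sin\omega$. For $\mathsf B=\mathsf T^{-1}$, this is equivalent to
$$\cos^2\omega\,\|\mathsf Bx\|^2-2\operatorname{Re}\langle\mathsf Bx,x\rangle+\|x\|^2\le0\quad\text{for all }x. \tag{A.2}$$

The leading $N\times N$ section of $\mathsf B$ also satisfies (A.2). Indeed, for $x$ supported in the first $N$ coordinates, truncating $\mathsf Bx$ cannot increase the first term and does not change the others. Because $\mathsf B$ is a lower triangular operator times an upper triangular one, this section equals
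$$\sec\omega\,(I-qS)^{-a}(I-qS^*)^{a}.$$
Letting $q\to1$ and inverting gives $\|I-T\|\le\sin\omega$, one diagonal block for each sign of $a$.

The Taylor coefficients of $(1-\zeta)^{-\alpha}$ are positive, and the first $k$ of them sum to
$$p_k=\prod_{j=1}^{k-1}\Big(1+\frac\alpha j\Big),\qquad k^\alpha\le p_k\le2k^\alpha .$$
The two bounds follow from $(1+1/j)^\alpha\le1+\alpha/j\le e^{\alpha/j}$. Thus $\|(I-S)^{-\alpha}\|\le2N^\alpha$. Applying this matrix to the vector of ones gives
$$\|(I-S)^{-\alpha}\|^2\ge\frac1N\sum_{k=1}^Nk^{2\alpha}\ge\frac{N^{2\alpha}}2 .$$
Finally, the absolute values of the Taylor coefficients of $(1-\zeta)^\alpha$ sum to two, so $\|(I-S)^\alpha\|\le2$. The bounds on $\|U^{\pm1}\|$ follow. ∎
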